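\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{kl}}}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\OPT}{\mathrm{OPT}(\Delta)}
\newcommand{\aKL}{\overline{\mathrm{KL}}}
\newcommand{\aDG}{\overline{\mathrm{DG}}}

\title{A Short Proof of the Asymptotic Pareto Optimality of\\ Dual Gradient Ascent Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Cai, Liu, Wang, Zhong and Li that their dual gradient ascent watermark comes within $O(1/\sqrt T)$ of both the least possible model distortion and the prescribed detection level on a text of $T$ tokens. We give a self-contained proof of about half a page, with explicit constants. It applies one classical identity for the Kullback--Leibler divergence to the benchmark and to the algorithm, and then squares the update rule. The proof never solves the offline problem, and it uses no strong duality, no optimal multiplier, no concavity of the dual function and no derivatives. We then show that the original hypothesis on the last iterate can be removed, and that independence can be weakened to exchangeability.
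\end{abstract}

\section{Introduction}

Text written by large language models (LLMs) is hard to recognize after the fact, so providers may plant a statistical signal in it during generation. The red-green list watermark of \citet{kirchenbauer2023} does this by raising the logits of a pseudorandom set of green tokens. A larger raise makes detection easier and moves the model further from the original.

\citet{cai2024} express this trade-off as a constrained optimization problem and propose an online algorithm for it, Dual Gradient Ascent (DualGA). Their main theorem bounds its optimality gap and its constraint violation by $O(1/\sqrt T)$. Their proof determines the optimal solutions of three nested programs and verifies strong duality. It then combines the regret bound of \citet{zinkevich2003} with the concavity of the dual function and a comparison of two dual maximizers. We know of no other proof of this theorem. General analyses of dual methods \citep{neely2014,li2020,balseiro2023} can be adapted to it, but they bring auxiliary constructions of their own. This leads to our question: \textit{How little does one need to know about the offline problem to prove that DualGA is nearly optimal for it?}

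The answer is that one identity is enough. In Section~\ref{sec:main}, we state the identity (Lemma~\ref{lem:identity}) and the theorem (Theorem~\ref{thm:main}), with the algorithm, benchmark and assumptions of \citet{cai2024}. The entire proof is in Appendix~\ref{app:main}, and it quotes no outside result. In Section~\ref{sec:discussion}, we compare it with the earlier arguments and relax both parts of the assumption (Propositions~\ref{prop:last} and~\ref{prop:exch}). The ingredients are known: the identity is the Gibbs variational principle in the form used by \citet{csiszar1975}, the comparison with the benchmark is weak duality as in \citet{balseiro2023}, and squaring the update is the drift-plus-penalty device presented in \citet{neely2014}. Our contribution is to show that nothing else is needed.

\subsection{Model Setup}

A language model generates $T$ tokens from a finite vocabulary $\mathcal V$. At step $t$, it proposes a probability vector $\bm p_t$, and the key selects a green list $\mathcal G_t\subseteq\mathcal V$. Both may depend on the prompt and on the earlier tokens. The green probability is $G_t\coloneqq\sum_{k\in\mathcal G_t}p_{t,k}$. If $\bm p_t$ is replaced by a probability vector $\bm r\ll\bm p_t$, the distortion and the gain in green probability are
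\[
\KL(\bm r\|\bm p_t)\coloneqq\sum_{k:\,r_k>0}r_k\log\frac{r_k}{p_{t,k}},
\qquad
\DG_t(\bm r)\coloneqq\sum_{k\in\mathcal G_t}r_k-G_t\in[-1,1].
\]
The KL divergence is nonnegative, since $\log x\ge 1-1/x$. Adding $\lambda\in\mathbb R$ to every green logit turns $\bm p_t$ into the vector $\bm p_t^\lambda$ given by
\begin{equation}\label{eq:tilt}
p^\lambda_{t,k}\coloneqq\frac{p_{t,k}\exp(\lambda\mathbf 1\{k\in\mathcal G_t\})}{Z_t(\lambda)},
\qquad Z_t(\lambda)\coloneqq 1-G_t+G_te^\lambda .
\end{equation}

\section{Near-Optimal Distortion at a Given Detection Level}
\label{sec:main}

\subsection{Offline Benchmark}

Fix a detection level $\Delta\in(0,1]$; no larger level is attainable. For the realized sequence $(\bm p_t,\mathcal G_t)_{t\le T}$, the benchmark is
\begin{equation}\label{eq:opt}
\OPT\coloneqq\inf_{\bm r_1,\dots,\bm r_T}\ \frac1T\sum_{t=1}^T\KL(\bm r_t\|\bm p_t)
\quad\text{s.t.}\quad\frac1T\sum_{t=1}^T\DG_t(\bm r_t)\ge\Delta,
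\end{equation}
with $\inf\emptyset=+\infty$. Here $r_{t,k}\propto p_{t,k}\exp(\delta_{t,k}\mathbf 1\{k\in\mathcal G_t\})$, with a free perturbation $\delta_{t,k}$ for every position and token. This is the most general of the three programs in \citet{cai2024}. We only use that $\bm r_t\ll\bm p_t$, so the results also hold against all such vectors, including hard watermarks.

\subsection{An Identity for the Distortion}

Define
\[
g_t(\lambda)\coloneqq\lambda(\Delta+G_t)-\log Z_t(\lambda),
\qquad g(\lambda)\coloneqq\frac1T\sum_{t=1}^Tg_t(\lambda).
\]

\begin{lemma}\label{lem:identity}
For every $\lambda\in\mathbb R$ and every probability vector $\bm r\ll\bm p_t$,
\begin{equation}\label{eq:identity}
\KL(\bm r\|\bm p_t)+\lambda\big(\Delta-\DG_t(\bm r)\big)=g_t(\lambda)+\KL(\bm r\|\bm p_t^\lambda).
\end{equation}
In particular, the left-hand side is at least $g_t(\lambda)$, with equality for $\bm r=\bm p_t^\lambda$.
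\end{lemma}

We apply the inequality to the benchmark and the equality to the algorithm. The function $g_t$ depends on the model only through $G_t$, which explains why no assumption on the vectors $\bm p_t$ is needed.

\subsection{Online Algorithm}

DualGA \citep[Algorithm 2]{cai2024} takes a deterministic initial value $\lambda_1$ and a step size $\eta>0$. At step $t$, it uses the perturbation $\delta_t=\lambda_t$. That is, it samples the token from $\bm q_t\coloneqq\bm p_t^{\lambda_t}$, and then sets
\begin{equation}\label{eq:update}
\lambda_{t+1}=\lambda_t+\eta\big(\Delta-\DG_t(\bm q_t)\big),
\qquad\text{where}\quad \DG_t(\bm q_t)=\frac{G_te^{\lambda_t}}{Z_t(\lambda_t)}-G_t .
\end{equation}
There is no projection, so we allow negative iterates. The average distortion and the average gain are
\[
\aKL\coloneqq\frac1T\sum_{t=1}^T\KL(\bm q_t\|\bm p_t),
\qquad
\aDG\coloneqq\frac1T\sum_{t=1}^T\DG_t(\bm q_t).
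\]

\subsection{Performance Guarantee}

By Lemma~\ref{lem:identity}, $g$ is the Lagrangian dual function of \eqref{eq:opt}. Let $\lambda^*$ denote its maximizer over $[0,\infty)$, when there is one. The hypotheses of \citet{cai2024} are as follows.

\begin{assumption}\label{assum}
\leavevmode
\begin{itemize}
\item[(a)] $G_1,\dots,G_T$ are independent and identically distributed.
\item[(b)] For a constant $M$, each of $\lambda^*$, $\lambda_1$ and $\lambda_{T+1}$ lies in $[0,M]$.
\end{itemize}
\end{assumption}

\begin{theorem}[\citealp{cai2024}, with explicit constants]\label{thm:main}
Under Assumption~\ref{assum}, for every $\eta>0$, DualGA satisfies
\[
\E\big[\aKL\big]\le\E\big[\OPT\big]+\frac{M^2}{2\eta T}+2\eta
\qquad\text{and}\qquad
\E\big[\aDG\big]\ge\Delta-\frac{M}{\eta T}.
\]
For $\eta=\Theta(1/\sqrt T)$, the optimality gap and the constraint violation are therefore $O(1/\sqrt T)$.
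\end{theorem}

The proof has three steps. First, $g(\lambda)\le\OPT$ for every real $\lambda$. Second, $\lambda_t$ is fixed before $G_t$ is drawn, so $g_t(\lambda_t)$ obeys the same bound in expectation, wherever $\lambda_t$ happens to be. Third, the distortion at step $t$ equals $g_t(\lambda_t)$ plus the decrease of $\lambda_t^2/(2\eta)$, up to an error of $2\eta$.

\textbf{Remark.} The first bound uses only part (a) and $|\lambda_1|\le M$. The second uses only $\lambda_{T+1}-\lambda_1\le M$. Neither involves $\lambda^*$.

\section{Discussions on the Proof and the Assumption}
\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

All the arguments below, and ours, compare a Lagrangian with a benchmark and use that the current multiplier is independent of the current input. They differ in what else they require.

\begin{itemize}
\item \citet{cai2024} prove that the optimal perturbation is constant across tokens, that it is constant across time, and that it equals $\lambda^*$ with no duality gap. Each claim takes a separate Lagrangian computation. They then use an online gradient descent bound, Jensen's inequality at the averaged iterate, and the maximizers of both $\E[g]$ and $g$. Our proof needs none of the three claims, because an inequality valid for every feasible point and every real $\lambda$ requires no knowledge of the optimum. For the same reason, it needs neither the averaged iterate nor the two maximizers. Of the gradient descent analysis, only the expansion of one square remains.
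\item \citet[Theorem 1]{balseiro2023} already avoid strong duality. Even without the stopping time that their hard budgets call for, their proof passes through the convexity of the dual function at the averaged multiplier and a regret bound for mirror descent. We bound each $\E[g_t(\lambda_t)]$ separately and telescope.
\item \citet[Section II]{neely2014} already squares the update. His proof builds the convex set of average outcomes of randomized policies, takes an optimal point in its closure, and compares with stationary policies that approach this point. The resulting benchmark is a long-run optimum, and a further step is needed to reach $\E[\OPT]$. We construct no comparison policy.
\end{itemize}

The last two works treat far more general problems than ours. They do not cover Theorem~\ref{thm:main} as stated, since they project the multiplier and take the whole input of each round to be i.i.d. To adapt them, one must also show that $\bm p_t^\lambda$ minimizes the one-step Lagrangian and that only $G_t$ matters. In our proof, \eqref{eq:identity} supplies both facts as well as the comparison with the benchmark.

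\subsection{Relaxing the Assumption}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. The condition $\lambda_{T+1}\le M$ concerns the output of the algorithm, and it nearly restates the second conclusion of the theorem. It can be dropped, by the multiplier argument of \citet[Section III]{neely2014}. Write $\|X\|_2\coloneqq(\E[X^2])^{1/2}$.

\begin{proposition}\label{prop:last}
Suppose that Assumption~\ref{assum}(a) holds, that $\lambda^*$ exists almost surely, and that $\|\lambda^*-\lambda_1\|_2\le M$. Then, with no condition on $\lambda_{T+1}$,
\[
\big\|\aDG-\Delta\big\|_2\le\frac{2M}{\eta T}+\frac2{\sqrt T}.
\]
\end{proposition}

The moment condition holds whenever $\lambda^*,\lambda_1\in[0,M]$. By Chebyshev's inequality, the conclusion also controls the gain on an individual text.

Part (a) enters only in the second step of the proof. That step survives under exchangeability, by a stability argument in the style of \citet{hardt2016} and \citet{sherman2021}.

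\begin{proposition}\label{prop:exch}
Let $\eta\le 8$, and replace Assumption~\ref{assum}(a) by the condition that $G_1,\dots,G_T$ are exchangeable. Then Theorem~\ref{thm:main} holds with the term $2\eta$ replaced by $4\eta$, and Proposition~\ref{prop:last} holds with $2/\sqrt T$ replaced by $3/\sqrt T$.
\end{proposition}

This covers, for example, any fixed list of green probabilities presented in uniformly random order.

\section{Conclusion}

The asymptotic Pareto optimality of DualGA follows from one identity for the KL divergence, one conditioning and one squared update. The structure of the offline optimum is useful for designing the algorithm, but the analysis does not need it. The same rates hold for exchangeable green probabilities and without any hypothesis on the last iterate.

\appendix

\section{Related Literature}

\paragraph{Optimal Red-Green Watermarks.}
\citet{wouters2024} optimizes the watermark of \citet{kirchenbauer2023} with distortion measured by log-perplexity, while \citet{cai2024} use the KL divergence. \citet{gloaguen2026} derive several watermarks from one token-level optimization problem. Their Theorem D.1 identifies \eqref{eq:tilt} as the optimizer under a KL penalty, which is the one-step fact expressed by Lemma~\ref{lem:identity}. \citet{wang2026} calibrate fixed parameters to an approximation of the detection power. The theory in these two recent works concerns a single step or a fixed perturbation, whereas Theorem~\ref{thm:main} concerns the online update \eqref{eq:update}.

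\paragraph{Online Dual Methods.}
Learning a multiplier by gradient steps is standard in online allocation \citep{agrawal2015,li2020,balseiro2023}, and \citet{cai2024} credit their analysis to the first two of these works. The conditioning in Step 2 below comes from this literature. In stochastic network optimization, the rescaled multiplier is a virtual queue, and Step 3 is the drift-plus-penalty calculation; see \citet{neely2014} and the references there.

\paragraph{Stability and Random Order.}
\citet{hardt2016} bound the effect of changing one sample by using that gradient steps on smooth convex functions are nonexpansive. \citet{sherman2021} use stability to analyze online optimization in random order. Proposition~\ref{prop:exch} applies these ideas to the dual iterates. \citet{li2020} treat random order for online linear programs.

\section{Proofs in Section \ref{sec:main}}
\label{app:main}

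\subsection{Proof of Lemma \ref{lem:identity}}

\begin{proof}
On the support of $\bm p_t$, we have $\log(p^\lambda_{t,k}/p_{t,k})=\lambda\mathbf 1\{k\in\mathcal G_t\}-\log Z_t(\lambda)$. Averaging over $k\sim\bm r$ gives
\[
\KL(\bm r\|\bm p_t)-\KL(\bm r\|\bm p_t^\lambda)=\lambda\big(G_t+\DG_t(\bm r)\big)-\log Z_t(\lambda),
\]
which rearranges to \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Step 1.} On every sample path,
\begin{equation}\label{eq:lower}
g(\lambda)\le\OPT\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
For $\lambda\ge0$, apply Lemma~\ref{lem:identity} to any feasible $\bm r_1,\dots,\bm r_T$ and average over $t$, which gives $g(\lambda)\le\frac1T\sum_t\KL(\bm r_t\|\bm p_t)$. For $\lambda<0$, apply it to $\bm r=\bm p_t$, which gives $g(\lambda)\le\lambda\Delta<0\le\OPT$.

\smallskip
\emph{Step 2.} By \eqref{eq:update}, $\lambda_t$ is a bounded function of $G_1,\dots,G_{t-1}$, so it is independent of $G_t$. Given $\lambda_t=\lambda$, the bounded variable $g_t(\lambda_t)$ thus has mean $\E[g_t(\lambda)]$. This equals $\E[g(\lambda)]$, because $G_1,\dots,G_T$ have the same law. By \eqref{eq:lower},
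\begin{equation}\label{eq:cond}
\E[g_t(\lambda_t)]\le\sup_{\lambda\in\mathbb R}\E[g(\lambda)]\le\E[\OPT].
\end{equation}

\emph{Step 3.} Square \eqref{eq:update}, use $|\Delta-\DG_t(\bm q_t)|\le2$, and apply the equality case of Lemma~\ref{lem:identity}:
\[
\frac{\lambda_{t+1}^2-\lambda_t^2}{2\eta}
\le\lambda_t\big(\Delta-\DG_t(\bm q_t)\big)+2\eta
=g_t(\lambda_t)-\KL(\bm q_t\|\bm p_t)+2\eta .
\]
Averaging this inequality over $t$, and also \eqref{eq:update} itself, gives
\begin{equation}\label{eq:sum}
\aKL\le\frac1T\sum_{t=1}^Tg_t(\lambda_t)+\frac{\lambda_1^2-\lambda_{T+1}^2}{2\eta T}+2\eta,
\qquad
\aDG=\Delta-\frac{\lambda_{T+1}-\lambda_1}{\eta T}.
\end{equation}
Take expectations. The first claim follows from \eqref{eq:cond} and $\lambda_1^2\le M^2$, and the second from $\lambda_{T+1}-\lambda_1\le M$.
\end{proof}

\section{Proofs in Section \ref{sec:discussion}}

\subsection{Proof of Proposition \ref{prop:last}}

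\begin{proof}
Step 1 showed that $g(\lambda)<0=g(0)$ for $\lambda<0$, so $\lambda^*$ maximizes $g$ over all of $\mathbb R$. The first inequality in \eqref{eq:cond} therefore gives
\begin{equation}\label{eq:star}
\E[g_t(\lambda_t)]\le\E[g(\lambda^*)].
\end{equation}
Put $X\coloneqq\lambda_{T+1}-\lambda_1=\eta T(\Delta-\aDG)$. Lemma~\ref{lem:identity} with $\lambda=\lambda^*$ and $\bm r=\bm q_t$, averaged over $t$, gives
\[
g(\lambda^*)\le\aKL+\frac{\lambda^*X}{\eta T}.
\]
Insert these two bounds into the expectation of the inequality in \eqref{eq:sum}, which holds without any assumption, and cancel the finite term $\E[\aKL]$. Since $\lambda_{T+1}^2-\lambda_1^2=X^2+2\lambda_1X$, we obtain
\begin{equation}\label{eq:quad}
\|X\|_2^2\le2\,\E\big[(\lambda^*-\lambda_1)X\big]+4\eta^2T\le2M\|X\|_2+4\eta^2T,
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Hence $\|X\|_2\le M+\sqrt{M^2+4\eta^2T}\le2M+2\eta\sqrt T$. Divide by $\eta T$.
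\end{proof}

\subsection{Proof of Proposition \ref{prop:exch}}

\begin{proof}
For $G\in[0,1]$, let $\pi\coloneqq Ge^\lambda/(1-G+Ge^\lambda)$ and $d(G,\lambda)\coloneqq\pi-G$. Then $\partial_\lambda d=\pi(1-\pi)\in[0,1/4]$. Since $\eta\le8$, the update map $\lambda\mapsto\lambda+\eta(\Delta-d(G,\lambda))$ is $1$-Lipschitz. Also, $d\in[0,1]$ for $\lambda\ge0$ and $d\in[-1,0]$ for $\lambda\le0$, so changing $G$ changes the value of this map by at most $\eta$. Finally, $|g_s'(\lambda)|=|\Delta-d(G_s,\lambda)|\le2$.

Fix $s,t\le T$, and let $\tilde\lambda_t$ be the $t$-th iterate of \eqref{eq:update} after $G_s$ and $G_t$ are swapped. The swap changes at most one of $G_1,\dots,G_{t-1}$, so $|\tilde\lambda_t-\lambda_t|\le\eta$. By exchangeability,
\[
\E[g_t(\lambda_t)]=\E[g_s(\tilde\lambda_t)]\le\E[g_s(\lambda_t)]+2\eta .
\]
Averaging over $s$ yields $\E[g_t(\lambda_t)]\le\E[g(\lambda_t)]+2\eta$.

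By \eqref{eq:lower}, the right-hand side is at most $\E[\OPT]+2\eta$. Using this in place of \eqref{eq:cond} proves the first claim. When $\lambda^*$ exists, the right-hand side is also at most $\E[g(\lambda^*)]+2\eta$. Using this in place of \eqref{eq:star} turns $4\eta^2T$ into $8\eta^2T$ in \eqref{eq:quad}, and $\sqrt8<3$ gives the second claim.
\end{proof}

\end{document}
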